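# The Limits of Prior-Free Customer Sharing with Private Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller in an economic network reaches most customers through intermediaries, who incur costs and may conceal their neighbours. When the costs are public, the customer sharing mechanism of Li, Hao, Zhao and Zhou is truthful, individually rational, weakly budget balanced and efficient. We ask how much efficiency survives when the costs are private and no prior is available. To discount monopolies, we compare welfare only with the valuations of buyers who have $q\ge2$ disjoint trading chains, each much cheaper than the buyer's valuation.

If the links are public, a deterministic mechanism attains almost all of this benchmark. If they are private too, we prove that for every $q$, no deterministic mechanism with the first three properties secures a positive fraction of it on all networks. For $q=2$, six intermediaries and two buyers suffice. With $m$ buyers, sufficiently long chains and arbitrarily many intermediaries, no lottery over such mechanisms secures more than $(q-1)/m$. For $q=2$ this is tight in the limit of cheap chains: it is matched by drawing one buyer's name at random and ignoring all other buyers.

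## 1 Introduction

Dealers, shippers and online platforms connect a seller with customers whom she could not find alone. These intermediaries know their own contacts, and they pass on news of a sale only if doing so serves them. They also bear a cost when the commodity moves through them. Li et al. [2018] modelled such a market as an economic network and designed the customer sharing mechanism (CSM). It is incentive compatible (IC), individually rational (IR), weakly budget balanced (BB) and efficient, provided that the seller knows the intermediaries' costs.

Li et al. explain this proviso with a line consisting of the seller, one intermediary and one buyer. A private cost turns the line into a bilateral trade, where efficiency is impossible [Myerson and Satterthwaite, 1983]. However, the intermediary on the line is a monopolist, and the usual remedy for monopoly is competition. If a buyer has two disjoint trading chains, the cost of one can set the price of the other. One might therefore expect approximate efficiency whenever valuable buyers have several cheap, disjoint chains.

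In this paper, we show that this remedy fails. Call a buyer *competitive* if she has $q$ disjoint chains, each with at most $k$ intermediaries and cost at most $1/\rho$ of her valuation. The *guarantee* of a mechanism is the fraction of the highest competitive valuation that it always obtains as expected welfare. The table summarizes the guarantees of IC, IR and BB mechanisms with $m\ge2$ buyers and $\rho>k$.

| Costs | Links | Mechanisms | Best guarantee |
|---|---|---|---|
| public | private | deterministic | at least $1-1/\rho$ (CSM) |
| private | public | deterministic | at least $1-k/\rho$ |
| private | private | deterministic | $0$ |
| private | private | randomized | between $(1-k/\rho)/m$ and $(q-1)/m$ |

The upper bounds in the last two rows are our main results. They hold for every $q$ and $\rho$, when the number of intermediaries is unrestricted and $k$ is large enough in terms of $m$ and $q$. For $q=2$, it suffices that $k\ge m+2$, and the deterministic bound needs only $k=2$ and six intermediaries. Throughout, a randomized mechanism is a lottery over deterministic IC, IR and BB mechanisms. We assume neither anonymity nor that agents off the chosen chain go unpaid.

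Several lines of work are related. Pricing by an excluded competitor underlies trade reduction [McAfee, 1992; Babaioff and Walsh, 2005] and frugal path auctions [Archer and Tardos, 2007; Karlin et al., 2005; Chen et al., 2010]. These allow private costs but take the market structure as known, and our positive result adapts their idea. Successors of CSM treat weighted graphs and multiple units without eliciting the transaction costs [Li et al., 2019; Li et al., 2022]. Efficiency is known to conflict with truthfulness and budget balance when the consumers themselves control the links [Takanashi et al., 2019; Li et al., 2020; Zhang et al., 2023]. Our buyers control no links, which is the case in which CSM is efficient. With known independent priors and Bayesian incentives, half of the gains from bilateral trade are attainable [Liu et al., 2026], whereas our mechanisms have no prior. The closest earlier result is the line example of Li et al. [2018]. To our knowledge, no previous result excludes approximation for buyers with arbitrarily many cheap, disjoint chains.

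Section 2 gives the model, and Section 3 gives the mechanism behind the positive results. Section 4 treats deterministic mechanisms on a small network. Section 5 proves the general bound, and Section 6 concludes.

## 2 The Model

A seller $s$ has one commodity and a known neighbour set $r_s$. There are $m$ buyers and $n$ intermediate nodes. As in [Li et al., 2018], the set of agents' names is fixed, and a mechanism may refer to it. The type of buyer $j$ is her valuation $b_j\ge0$. The type of intermediate node $i$ is a pair $(c_i,r_i)$, where $c_i\ge0$ is her cost and $r_i$ is an arbitrary set of agents to whom she has directed links. Buyers have no outgoing links.

A buyer may report any bid. An intermediate node may report any cost and any subset of $r_i$. An agent who cannot be reached from $s$ along reported links is absent: the mechanism does not see her report, and she neither pays nor is paid.

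**Definition 1.** A *trading chain* to buyer $j$ is a simple path from $s$ to $j$ along reported links. Its *cost* is the sum of the costs of its intermediate nodes. Two chains are *disjoint* if they share no intermediate node.

A deterministic mechanism chooses at most one trading chain, together with a payment $x_i\in\mathbb R$ from each agent. The agents on the chain are *selected*, and its buyer *wins*. The winner's utility is $b_j-x_j$, a selected intermediate node's is $-c_i-x_i$, and every other agent's is $-x_i$. The *social welfare* $W$ is the winner's valuation minus the cost of the chain, or zero if there is no trade.

**Definition 2.** A deterministic mechanism is *admissible* if it has the following properties.

- **IC:** reporting her true type maximizes each agent's utility, whatever the others report.
- **IR:** a truthful agent always has non-negative utility.
- **BB:** $\sum_i x_i\ge0$ at every profile.

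A *randomized mechanism* is a probability distribution over admissible mechanisms.

Fix integers $q\ge2$ and $k\ge1$ and a real number $\rho\ge1$. A chain is *short* if it has at most $k$ intermediate nodes.

**Definition 3.** Buyer $j$ is *competitive* if she is in $r_s$, or if she has $q$ pairwise disjoint short chains, each of cost at most $b_j/\rho$. Let $V$ be the highest valuation of a competitive buyer, or zero if there is none. A mechanism has *guarantee* $\alpha$ if $\mathbb E[W]\ge\alpha V$ at every truthful profile.

An efficient mechanism has guarantee $1-1/\rho$. Increasing $q$ or $\rho$ makes any given guarantee easier to meet. Mechanisms may depend on all of $m,n,q,k$ and $\rho$.

We use the following standard fact [Myerson, 1981]. Fix all links and the other agents' reports. If an agent cannot gain by misreporting her bid or cost, her selection is *monotone*: a winner still wins with a higher bid, and a selected intermediate node stays selected with a lower cost. Conversely, a monotone rule with finite thresholds is IR and truthful in that number when selected agents trade at their thresholds and unselected agents pay zero.

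## 3 Backup Chain Mechanism

We first record what competition does achieve. As in [Karlin et al., 2005], a second disjoint chain is used to limit the payments on the first.

The *bottleneck* of a chain is the largest cost of a node on it, or zero if it has no intermediate node. Let $\kappa_j$ be the least number such that buyer $j$ has two disjoint short chains with bottlenecks at most $\kappa_j$. We set $\kappa_j=0$ if $j\in r_s$, and otherwise $\kappa_j=\infty$ if no such pair exists. The mechanism takes a set $J$ of buyers, fixed in advance.

> **Backup Chain Mechanism, BCM($J$)**
>
> - **Allocation policy:** A buyer $j\in J$ is *eligible* if $b_j\ge\rho\kappa_j$. Sell to the eligible buyer with the highest bid, if there is one, along her short chain of smallest bottleneck. Break ties by fixed orders on buyers and chains.
> - **Payment policy:** The winner pays the infimum of her winning bids. A selected intermediate node receives the supremum of the costs at which she would be selected with the same reported links. All other payments are zero.

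For an example, let $k=2$, $\rho=3$ and $J=\{H,L\}$, and consider the chains
$$s\to p\to H,\qquad s\to g\to w\to H,\qquad s\to z\to L,\qquad s\to g\to L.$$
Let $(c_g,c_z,c_p,c_w)=(1,2,4,5)$, $b_L=9$ and $b_H=20$. Then $\kappa_L=2$ and $\kappa_H=5$. Buyer $H$ wins and pays $15$, and $p$ receives $5$.

**Proposition 1.** *Let $\rho>k$. BCM($J$) is IR and BB, and with the links fixed, no agent gains by misreporting her bid or cost. Its welfare is at least $(1-k/\rho)b_j$ for every competitive $j\in J$. If $|J|=1$, it is also IC.*

*Proof.* A winner who raises her bid still wins. Suppose that intermediate node $i$ is selected and $j$ wins. Then $c_i\le\kappa_j\le b_j/\rho$. With the links fixed, the eligibility of a buyer $j'$ depends only on which nodes cost at most $b_{j'}/\rho$. Lowering $c_i$ therefore changes the eligibility of no buyer with $b_{j'}\ge b_j$, so $j$ still wins. The previously chosen chain still beats every chain that avoids $i$, so $i$ stays selected. Thus the rule is monotone, and the winner is the same at every cost at which $i$ is selected.

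Some short chain to $j$ avoids $i$ and has bottleneck at most $\kappa_j$. Hence $i$'s threshold is at most $\kappa_j$. Truthfulness in bids and costs follows, as does IR. The winner pays at least $\rho\kappa_j$ and the intermediate nodes receive at most $k\kappa_j$ in total, which gives BB. The welfare is at least $b_j-k\kappa_j\ge(1-k/\rho)b_j$. Every competitive buyer in $J$ is eligible, so her bid is at most the winner's.

Finally, let $|J|=1$. When $i$ reports more links, an eligible buyer stays eligible and every new chain contains $i$. So $i$ is still selected at every cost at which she was selected before. Her threshold cannot decrease, and reporting all her links is optimal. ∎

If the links are public, taking $J$ to be all buyers gives guarantee $1-k/\rho$. If they are private, taking $J$ to be one uniformly random name gives guarantee $(1-k/\rho)/m$.

With two buyers in $J$, BCM is not IC. In the example, $g$ can conceal $w$. Then $H$ becomes ineligible, $L$ wins through $g$, and $g$'s utility rises from $0$ to $1$. Li et al. [2018] found the same kind of manipulation in their first mechanism, and CSM removes it when costs are public. We now show that with private costs it obstructs every mechanism.

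## 4 Impossibility in a Small Network

We begin with three properties of admissible mechanisms. Part (c) is a form of the posted-price principle for bilateral trade [Hagerty and Rogerson, 1987]. From now on, all utilities are evaluated at truthful profiles.

**Lemma 1.** *Every admissible mechanism satisfies the following.*

*(a) The agents' utilities are non-negative and sum to at most $W$. In particular, the chosen chain costs at most the winner's bid, and all utilities are zero when there is no trade.*

*(b) Fix all types except that of intermediate node $i$. Suppose she is selected with type $(c+1,r')$ but not with type $(c,r)$, where $r'\subseteq r$. Then her utility with type $(c'',r)$ is at least $1$ for every $c''\ge0$.*

*(c) Fix everything except the cost of $i$ and the bid of $j$. Suppose $j$ wins when these are $(c,b)$, and $i$ is selected when they are $(c',b')$, where $c\le c'$ and $b\le b'$. Then $c'\le b$.*

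*Proof.* (a) The utilities sum to $W-\sum_i x_i$. Apply IR and BB.

(b) By IR, the report $(c+1,r')$ earns $i$ a payment of at least $c+1$. Type $(c,r)$ can make this report, so her truthful utility is at least $1$. The report $(c,r)$ thus earns at least $1$ without her being selected. Type $(c'',r)$ can make that report too.

(c) By monotonicity, at $(c,b')$ buyer $j$ wins and $i$ is selected, so $W\le b'-c$. Buyer $j$ could bid $b$ and win at a price of at most $b$, so her utility is at least $b'-b$. Node $i$ could report $c'$, so her utility is at least $c'-c$. Part (a) gives $(b'-b)+(c'-c)\le b'-c$. ∎

Part (c) says that a node and a buyer can trade in at most one of several separated ranges $[c,b]$, as long as the other reports are fixed. Part (b) says that a reward for sharing remains due even when its recipient becomes too expensive to use. Such a reward must be financed by a trade. We will force trades in two separated ranges.

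**Theorem 1.** *Let $q=2$, $k\ge2$, $m\ge2$, $n\ge6$ and $\rho\ge1$. No admissible mechanism has a positive guarantee.*

*Proof.* Suppose one has guarantee $\alpha>0$, and choose $R>\max\{\rho,1/\alpha\}$. Consider the network formed by the chains
$$s\to p\to H,\qquad s\to z\to L,\qquad s\to g_a\to L,\qquad s\to g_a\to w_a\to H\qquad(a=1,2).$$
Any further agents are absent. Draw $y_0\in\{1,\dots,8\}$ and $y_1,y_2\in\{9,\dots,16\}$ uniformly and independently, and set
$$c_z=R^{3y_0},\qquad b_L=R^{3y_0+1},\qquad c_{w_1}=R^{3y_1+1},\qquad c_{w_2}=R^{3y_2+1},\qquad c_{g_1}=c_{g_2}=R^{51}.$$
For $a=1,2$, define four profiles.

- $T_a$ has the values above, together with $c_p=R^{3y_a}$ and $b_H=R^{3y_a+2}$.
- $T_a^0$ is $T_a$ with $c_{g_a}=0$.
- $T_a'$ is $T_a$ with $c_{g_a}=1$ and the link $g_a\to w_a$ removed.
- $T_a''$ is $T_a'$ with $(c_z,b_L)=(0,\rho)$.

Every bid is below $R^{51}$, so a node of that cost is never selected.

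*Choosing the scales.* In $T_a'$ and $T_a''$, node $w_a$ is absent, so $y_a$ affects only $(c_p,b_H)$. If $p$ is selected, then $H$ wins. By Lemma 1(c), with the other two draws fixed, $p$ is selected in $T_a'$ for at most one value of $y_a$. The same holds for $T_a''$. Similarly, with $y_1$ and $y_2$ fixed, $z$ is selected in $T_a$ for at most one value of $y_0$.

Over $a=1,2$, these are six events, each of probability at most $1/8$. The event $y_1=y_2$ has probability $1/8$. Fix an outcome that avoids all seven.

*Node $g_a$ is selected in $T_a'$.* Buyer $L$ is competitive in both $T_a'$ and $T_a''$, so there is a trade in each. Neither trade uses $p$ or $g_{3-a}$, so $L$ wins in both. If $z$ were selected in $T_a'$, Lemma 1(c) would give $R^{3y_0}\le\rho$, which is false. Hence $g_a$ is selected.

*Node $g_a$ is not selected in $T_a^0$.* Buyer $H$ is competitive in $T_a^0$, and remains so if $(c_{w_a},b_H)$ is replaced by $(0,\rho R^{3y_a})$. In both profiles $\alpha b_H\ge\alpha R^{27}>R^{25}\ge b_L$, so $H$ wins. If $w_a$ were selected in $T_a^0$, Lemma 1(c) would give $R^{3y_a+1}\le\rho R^{3y_a}$, which is false. The chosen chain is therefore $s\to p\to H$.

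*The contradiction.* By Lemma 1(b), $g_a$ has utility at least $1$ in $T_a$. By Lemma 1(a), there is a trade in $T_a$. It uses none of $g_1,g_2,z$, so it follows $s\to p\to H$. This holds for both $T_1$ and $T_2$, which differ only in $(c_p,b_H)$. Assuming without loss of generality that $y_1<y_2$, Lemma 1(c) gives $R^{3y_2}\le R^{3y_1+2}$, a contradiction. ∎

The network in this proof does not depend on $\rho$ or $\alpha$. The impossibility therefore persists even if both may depend arbitrarily on the size of the market.

## 5 Limits in General Networks

We now allow any number of disjoint chains, as well as randomization. Define
$$\ell_m=1,\qquad \ell_{j-1}=(q-1)\ell_j+1\quad(1\le j\le m).$$
Then $m\le\ell_1\le q^{m-1}$, and $\ell_1=m$ when $q=2$.

**Theorem 2.** *Let $m,q\ge2$, $k\ge\ell_1+2$, $\rho\ge1$ and $0<\varepsilon<1$. There is an $n_0$ such that for every $n\ge n_0$:*

*(i) no randomized mechanism has a guarantee greater than $(q-1)/m+\varepsilon$;*

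*(ii) no deterministic admissible mechanism has a guarantee greater than $\varepsilon$.*

*For fixed $m,q$ and $\varepsilon$, the number $n_0$ is bounded by a polynomial in $\rho$.*

The idea is as follows. Once a buyer is served, the nodes on her chain reveal, one at a time, $q$ chains to a far more valuable buyer. Each node that reveals a link must either stay selected or be rewarded. We surround her with so many look-alikes that the reward is unaffordable. We also randomize the cost behind her new link so that the mechanism can rarely use it. The commodity must then keep going to a less valuable buyer.

Choose the integers
$$d=\lceil 4q^2m/\varepsilon\rceil,\qquad D=d^q,\qquad R=\lceil\max\{\rho(\ell_1+2),\,2/\varepsilon\}\rceil,$$
$$M=R^{2(m+1)D},\qquad \Lambda=(D+1)^m,\qquad K=d\Lambda M.$$

**The network.** Arrange $\ell_0$ *positions* from left to right. They form the single *block* of level $0$. For $j=1,\dots,m$, cut each block of level $j-1$ into $q$ consecutive *parts* of level $j$. The first $q-1$ parts have length $\ell_j$ and are blocks of level $j$. The last part is a single position and is not a block. Note that a part of level at most $j$ either contains a given block of level $j$ or is disjoint from it.

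The buyers are $1,\dots,m$, and there are three kinds of intermediate nodes.

- Each position holds $K$ *gates*. Every gate links to all gates at the next position, if there is one.
- Each part of level $j$ has an *entrance* of cost $R^{2jD}$, which links to all gates at the part's first position. The entrances form $r_s$.
- Each gate has her own *exit* for each buyer $j$. This exit links only to $j$, and only its gate can link to it. It is *open* if she does so. A closed exit is absent.

A gate's *pattern* specifies, for each $j$, either that her exit to $j$ is closed or that it is open with cost $R^{2(jD+y)}$ for a specified $y\in\{0,\dots,D-1\}$. There are $\Lambda$ patterns.

Let $n_0$ be the number of intermediate nodes described. It is at most $(m+1)\ell_0K+m\ell_0$, which is polynomial in $\rho$ for fixed $m,q,\varepsilon$. Any further nodes are absent.

**The random choices.** Make the following four sets of choices independently.

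1. Let $B_0$ be the block of level $0$. For $j=1,\dots,m$, choose $B_j$ uniformly among the $q-1$ blocks of level $j$ inside $B_{j-1}$.
2. Independently for each buyer $j$, choose $y_j\in\{0,\dots,D-1\}$ uniformly, and write it with $q$ digits in base $d$. Let $y_j^{(h)}$ keep its $h$ leading digits and replace the others by zero. Put
$$b_j=R^{2(jD+y_j)+1},\qquad \gamma_{j,h}=R^{2(jD+y_j^{(h)})}\quad(1\le h\le q).$$
3. Independently at each position, choose one *active* gate uniformly.
4. Give every inactive gate cost $M$ and an independent uniformly random pattern.

**The profiles.** Initially, each active gate has cost $m$ and all her exits are closed. We perform the steps $(j,h)$, for $1\le j\le m$ and $1\le h\le q$, in lexicographic order.

The *mover* of step $(j,h)$ is the active gate at the last position of the $h$-th part of $B_{j-1}$. She opens her exit to $j$, whose cost is $\gamma_{j,h}$, and lowers her own cost by $1$. Only her type changes. A gate moves at most once for each $j$, so costs stay non-negative.

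Let $Z_{j,h}$ be the profile after step $(j,h)$, and let $S_j=Z_{j,q}$. The profile $S_j$ is determined without drawing $B_j$. We say that a chain *covers* a block if it contains all the active gates of that block.

**Lemma 2.** *For every outcome of the random choices and every admissible mechanism, the following hold.*

*(a) No inactive gate is selected in any of the profiles.*

*(b) Buyer $j$ is competitive in $S_j$. If she does not win there, then $W\le b_j/R^2$.*

*(c) In any of the profiles, if the winner is among $1,\dots,j$ and the chosen chain contains a gate in $B_j$, then it covers $B_j$.*

*Proof.* (a) All bids are below $M$, so Lemma 1(a) applies.

(b) Each of the $q$ parts of $B_{j-1}$ gives a chain to $j$, consisting of its entrance, its active gates and the exit opened at its end. These chains are disjoint. Each has at most $\ell_1+2\le k$ intermediate nodes, all of cost at most $b_j/R$. Its cost is thus at most $b_j/\rho$. In $S_j$, no active gate has an open exit to a buyer above $j$, so by (a) no such buyer wins. Every buyer below $j$ bids at most $R^{2jD-1}\le b_j/R^2$.

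(c) The chosen chain consists of an entrance, the active gates of an interval of positions, and an exit. Entrances of level above $j$ cost more than the winner's bid. So the interval starts at the first position of a part of level at most $j$. By the way exits are opened, it ends at the last position of a part of level at most $j$. Each of these two parts contains $B_j$ or is disjoint from it. Hence the interval can start in $B_j$ only at its first position, and end in $B_j$ only at its last. Since the interval meets $B_j$, it contains $B_j$. ∎

Fix an admissible mechanism. We say that step $(j,h)$ *fails* if one of the following occurs.

- **(A)** The newly opened exit is selected in $Z_{j,h}$.
- **(B)** The mover is selected just before the step but not in $Z_{j,h}$.

**Lemma 3.** *At every step, each of (A) and (B) has probability at most $1/d$.*

*Proof.* For (A), fix all random choices except the $h$-th digit of $y_j$. In $Z_{j,h}$, this digit affects only $b_j$ and the new exit's cost $\gamma_{j,h}$. Indeed, the exits from earlier steps do not depend on it, and those from later steps are absent.

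Take two values of the digit. Let the smaller give the number $y$, cost $\gamma$ and bid $b$, and let the larger give $y'$, $\gamma'$ and $b'$. Then $y'^{(h)}\ge y+1$, so $\gamma<b<\gamma'<b'$. Whenever the exit is selected, $j$ wins. By Lemma 1(c), it cannot be selected for both values. So (A) occurs for at most one of the $d$ equally likely digits.

For (B), let $Z'$ be $Z_{j,h}$ with the mover's cost changed to $M$. By Lemma 1(b), event (B) implies that her utility in $Z'$ is at least $1$. Fix all random choices except, at the mover's position, the identity of the active gate and the patterns of the inactive ones. The fixed choices determine the mover's pattern $\sigma$ after the step. In $Z'$, all $K$ gates at this position have cost $M$. Hence $Z'$ is determined by the list of their $K$ patterns, regardless of which gate is active.

Consider an auxiliary experiment that draws all $K$ patterns independently and uniformly, and independently draws a uniform gate $a$ at this position. By Lemma 1(a), at most $M$ agents have utility at least $1$ in the profile determined by the patterns. Gate $a$ is among them with probability at most $M/K$.

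The actual distribution of the pattern list and the mover is that of the auxiliary experiment conditioned on $a$ having pattern $\sigma$. This condition has probability $1/\Lambda$. Therefore (B) has probability at most $\Lambda M/K=1/d$. ∎

Let $\eta$ be the probability that some step fails. Lemma 3 gives $\eta\le2qm/d$. Let $E_j$ be the event that, in $S_j$, buyer $j$ wins along a chain covering $B_j$.

**Lemma 4.** *If no step fails and $E_j$ occurs, then for every $j'>j$, buyer $j'$ does not win in $S_{j'}$.*

*Proof.* Call a profile *$i$-locked* if its winner is among buyers $1,\dots,i$ and its chosen chain covers $B_i$. We claim that for $i<m$, if $S_i$ is $i$-locked, then so is $S_{i+1}$.

Suppose that the profile just before step $(i+1,h)$ is $i$-locked. The mover lies in $B_i$, so she is selected there. Since (B) does not occur, she is also selected in $Z_{i+1,h}$. The chosen chain therefore takes the exit of an active gate at her position or to its right.

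The only open exits from active gates to buyers above $i$ are those of steps $(i+1,1),\dots,(i+1,h)$. The first $h-1$ lie strictly to the mover's left. The last is not selected, since (A) does not occur. So the winner is among $1,\dots,i$, and by Lemma 2(c) the chain covers $B_i$. Induction on $h$ proves the claim.

If $S_{i+1}$ is $i$-locked, then buyer $i+1$ does not win in it. It is also $(i+1)$-locked, because $B_{i+1}\subseteq B_i$. Since $E_j$ makes $S_j$ $j$-locked, the lemma follows by induction on $i\ge j$. ∎

*Proof of Theorem 2.* Fix an admissible mechanism, and let $p_j$ be the probability that buyer $j$ wins in $S_j$. By Lemma 3, she wins through the exit of step $(j,q)$ with probability at most $1/d$. If she wins through the exit of step $(j,h)$ with $h<q$, then $B_j$ is the $h$-th part of $B_{j-1}$ with conditional probability $1/(q-1)$. In that case Lemma 2(c) shows that $E_j$ occurs. Hence
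$$\Pr[E_j]\ge\frac{p_j-1/d}{q-1}.\tag{1}$$
By Lemma 4, at most one of the events $E_j$ occurs when no step fails. So $\sum_j\Pr[E_j]\le1+m\eta$. Together with (1), this gives
$$\frac1m\sum_{j=1}^m p_j\le\frac{q-1}{m}+(q-1)\eta+\frac1d\le\frac{q-1}{m}+\frac{2q^2m}{d}\le\frac{q-1}{m}+\frac\varepsilon2.\tag{2}$$

For (i), we average over mechanisms as in [Yao, 1977]. The distribution of the profiles does not depend on the mechanism. Thus (2) also holds for a randomized mechanism, when $p_j$ includes its own randomness. If its guarantee is $\alpha$, then by Lemma 2(b), buyer $j$ wins in every realization of $S_j$ with probability at least $\alpha-R^{-2}$. Since $R^{-2}\le\varepsilon/2$, inequality (2) gives $\alpha\le(q-1)/m+\varepsilon$.

For (ii), suppose that a deterministic admissible mechanism has a guarantee greater than $\varepsilon$. By Lemma 2(b), buyer $j$ wins in $S_j$ for every $j$ and every outcome. Then (1) gives
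$$\Pr[E_1]\ge\frac{1-1/d}{q-1}>\frac1{2q}\ge\eta.$$
So there is an outcome in which $E_1$ occurs and no step fails. By Lemma 4, buyer $2$ does not win in $S_2$ at this outcome, a contradiction. ∎

Combining Theorem 2 with Proposition 1 determines the best guarantee for two disjoint chains, in the limit of large $\rho$.

**Corollary 1.** *Let $q=2$, $m\ge2$, $k\ge m+2$ and $\rho>k$. Let $\alpha^*$ be the supremum of the guarantees that randomized mechanisms can attain for every $n$. Then*
$$\frac{1-k/\rho}{m}\le\alpha^*\le\frac1m.$$
*In particular, $\alpha^*\to1/m$ as $\rho\to\infty$.*

## 6 Conclusions

The assumption of public costs in CSM cannot be replaced by competition among intermediaries. Either private links or private costs alone allow a seller to obtain nearly the full valuation of her best competitive buyer. When both are private, on large enough networks with long enough chains, admissible mechanisms guarantee no positive fraction. Lotteries over them guarantee at most $(q-1)/m$, and serving one randomly named buyer nearly attains this when $q=2$.

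The results have a definite scope. They require IC, IR and BB for every realization of a mechanism's randomness. They do not cover mechanisms that are truthful or budget balanced only in expectation. The hard instances also use valuations and costs spread over many orders of magnitude, so they do not apply to a seller who knows the scale of the costs in advance.

Three questions remain open. The first is whether truthfulness in expectation permits a guarantee independent of $m$ and $k$. The second is whether the factor $q-1$ can be attained for $q\ge3$. The third is whether deterministic mechanisms regain a positive guarantee when the number of disjoint chains is much larger than their length.

## References

- A. Archer and É. Tardos. Frugal path mechanisms. *ACM Transactions on Algorithms*, 3(1), 2007.
- M. Babaioff and W. E. Walsh. Incentive-compatible, budget-balanced, yet highly efficient auctions for supply chain formation. *Decision Support Systems*, 39(1), 2005.
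- N. Chen, E. Elkind, N. Gravin and F. Petrov. Frugal mechanism design via spectral techniques. *FOCS*, 2010. arXiv:0912.3403.
- K. M. Hagerty and W. P. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42(1), 1987.
- A. R. Karlin, D. Kempe and T. Tamir. Beyond VCG: Frugality of truthful mechanisms. *FOCS*, 2005.
- B. Li, D. Hao, D. Zhao and T. Zhou. Customer sharing in economic networks with costs. *IJCAI*, 2018. arXiv:1807.06822.
- B. Li, D. Hao, D. Zhao and M. Yokoo. Diffusion and auction on graphs. *IJCAI*, 2019. arXiv:1905.09604.
- B. Li, D. Hao and D. Zhao. Incentive-compatible diffusion auctions. *IJCAI*, 2020. arXiv:2001.06975.
- B. Li, D. Hao and D. Zhao. Multi-unit diffusion auctions with intermediaries. arXiv:2203.07796, 2022.
- Z. Liu, Y. Qin, Z. Ren and Z. Wang. Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849, 2026.
- R. P. McAfee. A dominant strategy double auction. *Journal of Economic Theory*, 56(2), 1992.
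- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.
- R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2), 1983.
- S. Takanashi, T. Kawasaki, T. Todo and M. Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.
- A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.
- T. Zhang, J. Zhang, S. Gu and D. Zhao. Cost sharing under private valuation and connection control. *AAMAS*, 2023.
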